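# An Energy Proof of the Accelerated Quadratic Proxy Rate on Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for the Accelerated Quadratic Proxy (AQP) algorithm of Kovalsky, Galun and Lipman. The setting is that of their analysis: a strictly convex quadratic model, linear constraints and a constant step size $t$. After division by the claimed rate, the error follows the backward Euler scheme for a frictionless spring, and one energy identity bounds it. No diagonalization, characteristic roots or complex numbers are used.

Let $\kappa>1$ be the condition number of the preconditioned Hessian and $\lambda_1$ its largest eigenvalue. We prove the published bound $\|\mathbf e_n\|\le c(1-\kappa^{-1/2})^n$ whenever $1<t\lambda_1\le(4-\kappa^{-1})/3$, and show that no other constant step gives it for all initializations. In particular, the bound is false at the step $t=1/\lambda_1$ used in the original derivation. There the same identity proves it with an additional factor $1+n$, whose order cannot be improved.

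**Keywords:** optimization, acceleration, preconditioning, energy method, convergence rate

## 1 Introduction

Geometric energies on fine meshes are badly conditioned. The AQP algorithm [Kovalsky et al. 2016] addresses this by combining a fixed quadratic preconditioner with momentum. Its main guarantee, Theorem 1 of that paper, concerns the quadratic model of the energy at a minimum, and states that the error satisfies

$$\|\mathbf e_n\|\le c\,\big(1-\sqrt{\kappa^{-1}}\big)^n. \tag{1}$$

The goal of this note is to prove this guarantee as directly as possible.

The usual argument splits the iteration into scalar recurrences and locates the roots of their characteristic polynomials. These roots may be real, complex or repeated, and the repeated case is easily mishandled. Indeed, at the step $t=1/\lambda_1$ the original proof obtains a factor $n$ that is absent from (1), and this factor is really there. The statement therefore needs a correction, either to the step or to the bound.

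Our proof rests on two observations. First, dividing the error by $(1-\sqrt{\kappa^{-1}})^n$ turns AQP into the backward Euler scheme for an undamped mass-spring system. At $t=1/\lambda_1$, the two inequalities that define $\kappa$ say exactly that its mass and stiffness are nonnegative. Second, such a scheme cannot gain energy, even when the mass is slightly negative.

For the quadratic model with $\kappa>1$ and a constant step, a single inequality then gives both corrections. Bounded potential energy gives (1), exactly as published, for $1<t\lambda_1\le(4-\kappa^{-1})/3$. Bounded kinetic energy gives (1) with a factor $1+n$ for $t\lambda_1=1$.

## 2 Approach

**Problem.** We minimize $f(\mathbf x)$ subject to $A\mathbf x=\mathbf b$. Let $V=\ker A\neq\{0\}$, and let $\mathbf x_*$ be the minimizer, so that $\nabla f(\mathbf x_*)\perp V$. Following [Kovalsky et al. 2016, Section 4], we take $f$ to be quadratic:

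$$\nabla f(\mathbf x)=\nabla f(\mathbf x_*)+F(\mathbf x-\mathbf x_*). \tag{2}$$

The Hessian $F$ (written $H+G$ there) and the proxy matrix $H$ are symmetric, and both are positive definite on $V$.

For a symmetric matrix $B$ we write $B[\mathbf v]=\mathbf v^TB\mathbf v$. Throughout, $B\succeq C$ means that $B[\mathbf v]\ge C[\mathbf v]$ for all $\mathbf v\in V$.

Let $\lambda_1$ and $\lambda_p$ be the maximum and minimum of $F[\mathbf v]/H[\mathbf v]$ over $V\setminus\{0\}$. Thus

$$\lambda_pH\preceq F\preceq\lambda_1H,\qquad \kappa=\lambda_1/\lambda_p. \tag{3}$$

These are the extreme eigenvalues of the matrix $Q=(K^THK)^{-1}K^TFK$ of the original paper, where the columns of $K$ form a basis of $V$. So $\kappa$ is its condition number $\kappa(Q)$. We abbreviate

$$s=\kappa^{-1/2},\qquad r=1-s,\qquad \rho=1-s^2 .$$

**Algorithm.** With the parameter choice $\eta=\kappa$, AQP uses the momentum $\theta=(1-s)/(1+s)$. From a feasible $\mathbf x_{-1}=\mathbf x_0$ it iterates

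$$
\begin{aligned}
\mathbf y_{n+1}&=(1+\theta)\mathbf x_n-\theta\mathbf x_{n-1},\\
\mathbf p_{n+1}&=\arg\min_{\mathbf p\in V}\ \tfrac12H[\mathbf p]+\nabla f(\mathbf y_{n+1})^T\mathbf p,\\
\mathbf x_{n+1}&=\mathbf y_{n+1}+t\,\mathbf p_{n+1}.
\end{aligned}\tag{4}
$$

All iterates are feasible, so the error $\mathbf e_n=\mathbf x_n-\mathbf x_*$ lies in $V$.

**Step size.** The AQP implementation chooses $t$ by line search, while its analysis holds $t$ constant. We also hold it constant, and discuss line search in Section 5.1. If $\kappa=1$, the step $t=1/\lambda_1$ reaches $\mathbf x_*$ in one iteration and stays there. From now on we assume $\kappa>1$.

## 3 Related work

**Spectral proofs.** The analysis of momentum through characteristic roots goes back to Polyak [1964]. Iteration (4) is a preconditioned form of Nesterov's method [Nesterov 1983; Nesterov 2018]. Its asymptotic rate $1-\kappa^{-1/2}$ on quadratics is well known [O'Donoghue and Candès 2015; Lessard et al. 2016]; see Hagedorn and Jarre [2022] for explicit iteration counts. The algebraic factor caused by a repeated root is also known, and is studied in detail by Mohammadi et al. [2021].

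**Lyapunov proofs.** The classical potential arguments for smooth strongly convex functions avoid eigenvectors [Nesterov 2018; Bansal and Gupta 2017], and have preconditioned versions [Park et al. 2020]. They give the factor $1-\kappa^{-1/2}$ for the *squared* error, so they do not imply (1). Pokutta and Stellato [2026] study this gap between quadratic and general objectives. For quadratics, Merkulov and Oseledets [2023] derive a Lyapunov function from a Schur decomposition of each mode. Their theorem assumes conjugate characteristic roots, which fails when $t>1/\lambda_1$.

**Rescaling.** The closest earlier work is that of Flammarion and Bach [2015], to whom we owe the idea of rescaling the error so that a rate becomes a stability statement. They multiply by $n$ to obtain $O(1/n^2)$ rates without strong convexity, and study the result mode by mode, using characteristic roots and Lyapunov functions. After a change of variables, our rescaled recurrence is the case $\alpha=\beta$ of their family, and our range of steps corresponds to their stability region. Orvieto [2023] combines their rescaling with quadratic invariants of oscillators to treat the heavy-ball method.

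**Time integration.** Muehlebach and Jordan [2019] interpret Nesterov's method as a semi-implicit discretization of a damped spring. Our Lemma 2 is an instance of the classical energy method for time integrators [Hughes 1987], and we claim no novelty for that technique. What we contribute is the exact form (6) of the rescaled iteration and the resulting proof.

## 4 Algorithm analysis

We measure the error against the rate we wish to prove. Define a position and a velocity in $V$ by

$$\mathbf w_n=r^{-n}\mathbf e_n,\qquad \mathbf d_n=\mathbf w_n-\mathbf w_{n-1},$$

and a mass and a stiffness by

$$P=H-tF,\qquad S=tF-\kappa^{-1}H,\qquad\text{so that}\quad P+S=\rho H. \tag{5}$$

The bound (1) says that $\mathbf w_n$ is bounded.

**Lemma 1.** *For every $n\ge0$, iteration (4) on the quadratic model (2) satisfies*

$$P(\mathbf d_{n+1}-\mathbf d_n)+S\,\mathbf w_{n+1}\ \perp\ V. \tag{6}$$

The proof is a substitution, given in Appendix A. Relation (6) is the backward Euler scheme, with unit time step, for $P\ddot{\mathbf w}+S\mathbf w=0$ on $V$.

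### 4.1 Acceleration

The AQP value of $\theta$ is what leaves (6) free of a friction term. The next lemma, also proved in Appendix A, is the stability estimate for this scheme.

**Lemma 2.** *Let $P,S$ be symmetric, with $S\succeq0$ and $4P+S\succeq0$. If $\mathbf w_n\in V$ satisfies (6), then the energy*

$$E_n=(P+\tfrac12S)[\mathbf d_n]+S[\mathbf w_n]$$

*is nonincreasing.*

### 4.2 Quadratic proxy

The proxy enters the estimate only through (3). Put $\tau=t\lambda_1$, and suppose that

$$1\le\tau\le\tau_{\max}:=\frac{4-\kappa^{-1}}{3}. \tag{7}$$

Then (3) and (5) give

$$S\succeq\frac{\tau-1}{\kappa}H\succeq0,\qquad 4P+S=(4-\kappa^{-1})H-3tF\succeq0,$$

so Lemma 2 applies. Moreover, $3(P+\frac12S)=\rho H+\frac12(4P+S)\succeq\rho H$. Hence, for all $n\ge0$,

$$\frac{\rho}{3}\,H[\mathbf d_n]+\frac{\tau-1}{\kappa}\,H[\mathbf w_n]\ \le\ E_n\ \le\ E_0. \tag{8}$$

Recall that $H$ is positive definite on $V$. If $\tau>1$, the second term in (8) shows that $\mathbf w_n$ is bounded. If $\tau=1$, the first term shows that its increments $\mathbf d_n$ are bounded, so $\mathbf w_n$ grows at most linearly. Since $\mathbf e_n=r^n\mathbf w_n$, we have proved the following.

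**Theorem 1.** *Let $f$ be the quadratic model (2), with $F$ and $H$ positive definite on $\ker A$ and $\kappa=\kappa(Q)>1$. Run AQP with $\eta=\kappa$ and a constant step $t$, from any feasible point. Then, with $c$ independent of $n$,*

1. *$\|\mathbf e_n\|\le c\,(1-\sqrt{\kappa^{-1}})^n$, if $1<t\lambda_1\le(4-\kappa^{-1})/3$;*
2. *$\|\mathbf e_n\|\le c\,(1+n)(1-\sqrt{\kappa^{-1}})^n$, if $t\lambda_1=1$.*

**Constants.** Inequality (8) also gives explicit constants in the norm $\|\mathbf v\|_H=H[\mathbf v]^{1/2}$. We have $\mathbf w_0=\mathbf e_0$, $\mathbf d_0=s\,\mathbf e_0$, and $3S=4\rho H-(4P+S)\preceq4\rho H$. Therefore

$$E_0=s^2\rho\,H[\mathbf e_0]+\big(1-\tfrac12s^2\big)S[\mathbf e_0]\le\tfrac53\rho\,H[\mathbf e_0].$$

Substituting in (8) yields

$$\|\mathbf e_n\|_H\le\min\left\{1+\sqrt5\,n,\ \sqrt{\frac{5(\kappa-1)}{3(\tau-1)}}\right\}r^n\,\|\mathbf e_0\|_H$$

throughout the range (7), with the second entry read as $+\infty$ at $\tau=1$. At $\tau=\tau_{\max}$ that entry equals $\sqrt{5\kappa}$.

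## 5 Evaluation

### 5.1 The role of the step size

Theorem 1 covers every constant step for which the published bound is true. This follows from the next proposition, which is proved in Appendix A and is not used in the proof of the theorem.

**Proposition 1.** *Let $f$, $H$ and $\eta$ be as in Theorem 1.*

1. *There is an initialization with $\mathbf e_0\ne0$ such that, for any sequence of steps in $(0,1/\lambda_1]$,*
$$\|\mathbf e_n\|\ge(1+ns)\,r^n\|\mathbf e_0\|.$$
*Equality holds if every step is $1/\lambda_1$.*
2. *For a constant step with $t\lambda_1>\tau_{\max}$, there is an initialization for which $r^{-n}\|\mathbf e_n\|$ is unbounded.*

**A counterexample to the uncorrected statement.** Take no constraints, $H=I$, $f(u,v)=\frac12u^2+\frac18v^2$ and $\mathbf x_0=(0,1)$. Then $\lambda_1=1$ and $\kappa=4$, and the step $t=1$ gives

$$\|\mathbf e_n\|=(1+n/2)\,2^{-n}.$$

This contradicts (1). Exact line search on $(0,1]$ also selects $t=1$ at every iteration here, as does Armijo backtracking from $t=1$ with constant at most $1/2$. So the statement is not rescued by reading it with the line search in place.

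**The restriction $t\le1$.** The AQP line search allows only $t\le1$. If $\lambda_1>1$, part 1 of Theorem 1 includes such steps. If $\lambda_1\le1$, Proposition 1 shows that no rule respecting this restriction achieves (1) for all initializations. The restriction is a matter of normalization: multiplying $H$ by a positive constant rescales $\lambda_1$ and leaves $\kappa$ unchanged.

### 5.2 Comparison with standard approaches

The spectral proof can be repaired to give Theorem 1. To do so, one passes to coordinates on $\ker A$, diagonalizes $Q$ and solves the scalar recurrences. One then bounds the complex roots, treats the repeated root separately, and, for $t>1/\lambda_1$, bounds real roots of opposite signs. The mode-by-mode Lyapunov proofs also start by diagonalizing.

The proof above replaces these steps with one substitution and one inner product, and the same computation serves all steps in (7). The constraints are handled by testing against a vector in $V$. The only spectral information used is the pair of inequalities (3) that defines $\kappa$.

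## 6 Concluding remarks

On a quadratic model with a constant step, the AQP rate expresses the stability of the backward Euler scheme. At $t=1/\lambda_1$ the slowest mode has zero stiffness and drifts at constant velocity, which explains the factor $n$. A slightly longer step gives that mode a restoring force and removes the factor.

Like the original analysis, ours neglects the cubic remainder of the energy and assumes that $\kappa$ is known. We prove no upper bound for steps chosen by line search, and no bound on $\kappa$ for particular geometric energies.

## Appendix A Proofs

*Proof of Lemma 1.* Optimality of $\mathbf p_{n+1}$ means that $H\mathbf p_{n+1}+\nabla f(\mathbf y_{n+1})\perp V$. Multiply by $t$, and use (2) and $t\mathbf p_{n+1}=\mathbf x_{n+1}-\mathbf y_{n+1}$, to get

$$H\mathbf e_{n+1}-P(\mathbf y_{n+1}-\mathbf x_*)\perp V.$$

Since $1+\theta=2r/\rho$ and $\theta=r^2/\rho$, we have $\mathbf y_{n+1}-\mathbf x_*=r^{n+1}(2\mathbf w_n-\mathbf w_{n-1})/\rho$. Hence

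$$\rho H\mathbf w_{n+1}-P(2\mathbf w_n-\mathbf w_{n-1})\perp V. \tag{9}$$

Substituting $\rho H=P+S$ gives (6). □

*Proof of Lemma 2.* Take the inner product of (6) with $2\mathbf d_{n+1}=2(\mathbf w_{n+1}-\mathbf w_n)\in V$. Applying $2\mathbf u^TB(\mathbf u-\mathbf v)=B[\mathbf u]-B[\mathbf v]+B[\mathbf u-\mathbf v]$ to both terms gives

$$P[\mathbf d_{n+1}]-P[\mathbf d_n]+P[\mathbf d_{n+1}-\mathbf d_n]+S[\mathbf w_{n+1}]-S[\mathbf w_n]+S[\mathbf d_{n+1}]=0.$$

By the definition of $E_n$ and the parallelogram law,

$$
\begin{aligned}
E_n-E_{n+1}&=P[\mathbf d_{n+1}-\mathbf d_n]+\tfrac12S[\mathbf d_{n+1}]+\tfrac12S[\mathbf d_n]\\
&=\tfrac14(4P+S)[\mathbf d_{n+1}-\mathbf d_n]+\tfrac14S[\mathbf d_{n+1}+\mathbf d_n]\ \ge\ 0. \qquad\square
\end{aligned}
$$

*Proof of Proposition 1.* For $\lambda\in\{\lambda_p,\lambda_1\}$, choose $\mathbf e_0\in V\setminus\{0\}$ at which $F[\mathbf v]/H[\mathbf v]$ attains the value $\lambda$. Then $(F-\lambda H)\mathbf e_0\perp V$. Relation (9) concerns a single iteration, so it also holds when the step varies. It determines $\mathbf w_{n+1}\in V$ uniquely, and gives $\mathbf w_n=\omega_n\mathbf e_0$, where

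$$\omega_{-1}=r,\qquad\omega_0=1,\qquad\omega_{n+1}=a\,(2\omega_n-\omega_{n-1}),\qquad a=\frac{1-t\lambda}{\rho},$$

and $t$ is the current step.

For part 1, take $\lambda=\lambda_p$. Then $a\ge1$ at every iteration. If $\omega_n\ge1$ and $\omega_n-\omega_{n-1}\ge s$, as holds for $n=0$, then $\omega_{n+1}\ge\omega_n+s$. By induction $\omega_n\ge1+ns$. If every step is $1/\lambda_1$, then $a=1$ and equality holds.

For part 2, take $\lambda=\lambda_1$. Then $a<-\frac13$ and $\omega_1=a(1+s)<0$. By induction, $\omega_0,\omega_1,\dots$ are nonzero and alternate in sign, so

$$|\omega_{n+2}|=|a|\,\big(2|\omega_{n+1}|+|\omega_n|\big)\qquad(n\ge0).$$

Put $m_n=\min\{|\omega_n|,|\omega_{n+1}|\}>0$. Then $|\omega_{n+2}|\ge3|a|m_n\ge m_n$, and consequently $|\omega_{n+3}|\ge3|a|m_n$ as well. Thus $m_{n+2}\ge3|a|m_n$ with $3|a|>1$, and $\omega_n$ is unbounded. □
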